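# Market-Making by Averaging

Claude

*Autonomous unpublished manuscript*

**A short proof of convergence for an on-line quoting algorithm**

**Abstract**

Fernandez-Tapia [2] proposed a damped stochastic-gradient algorithm for learning bid and ask quotes in a discrete-time Avellaneda-Stoikov model with mark-to-market inventory. We give an elementary proof of his convergence theorem. The setting is unchanged: i.i.d. price trajectories with two exponential-moment conditions, the usual step conditions and, by the standard convention, a starting point independent of the trajectories. The proof rests on one identity: each iteration replaces each quote by a weighted average of itself and the quote that would have been best in hindsight. Almost sure convergence then follows from the convergence of $L^2$-bounded martingales and a two-line induction. The optimum comes out in closed form, and neither the co-monotony principle nor the Robbins-Monro theorem is used. For a starting point in $L^p$, $0<p\le 2$, we also obtain convergence in $L^p$.

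**Keywords:** market making, limit order book, stochastic approximation, on-line learning, martingales

## 1 Introduction

A high-frequency market-maker revises its quotes many times in a session, and every revision is an opportunity to learn. This suggests tuning the quotes by a recursive rule fed with market data, without calibrating a model of the price. One then has to prove that the rule finds the best quotes.

Laruelle, Lehalle and Pagès [6] did so for a trader posting on one side of the book, using a projected algorithm and a convexity assumption. Fernandez-Tapia [2] studied the two-sided problem with the exponential intensities of Avellaneda and Stoikov [1]. His algorithm has no projection. Following Lemaire and Pagès [7], it multiplies the gradient by a positive damping factor. His main result [2, Theorem 3] states that it converges to the unique critical point of the expected payoff, which is its maximum.

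The argument in [2], the only earlier one known to us, has four parts:

- *Uniqueness:* the functional co-monotony principle and a study of six auxiliary functions (Propositions 7–11 there).
- *Growth:* a quadratic bound on the second moment of the damped gradient.
- *Dimension:* a reduction of the innovation to three real variables.
- *Convergence:* an appeal to the Robbins-Monro theorem.

In this article we replace all four by a direct argument, which uses no result of [2].

### 1.1 The market-maker's problem

The market-maker chooses the distances from a reference price to its ask and to its bid. A distant quote earns more per trade but trades less often. The analysis in [2] passes from these distances to their half-sum and half-difference. We return to the distances themselves. The payoff is then a sum of an ask term and a bid term, which can be maximized separately, as is familiar from [1].

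The main observation is that the algorithm also simplifies in these variables. The damping factor turns each exponential in the gradient into a weight in $(0,1]$, and what remains is a pair of averaging recursions. The two sides interact only through these weights. Since the weights are at most one, the quotes stay bounded. Since the quotes stay bounded, the weights stay away from zero, and the averages converge.

### 1.2 On-line learning methods

Our contribution is this reduction and the resulting proof. The tools applied after it are classical. Recursions in which each coordinate has its own random step are the subject of asynchronous stochastic approximation [4, 8]. Proving boundedness from $\sum\gamma_n^2<\infty$, and only then using $\sum\gamma_n=\infty$, goes back to Gladyshev [3].

Lemma 1 below is a quantitative form of Kronecker's lemma. Karandikar, Rao and Vidyasagar [5, Lemma 10] use an estimate of this kind together with martingale convergence, as we do. Their convergence theorem [5, Theorem 4] assumes a global contraction, which fails here because the weights can be arbitrarily small.

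### 1.3 Outline

Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 works out the Brownian case. After a short conclusion, the appendix gives the proofs in full.

## 2 Problem setting

### 2.1 Optimization problem

Fix liquidity parameters $A,k>0$ and a period length $T>0$ (written $\Delta T$ in [2]). A jointly measurable real process $Y=(Y_t)_{t\in[0,T]}$ describes the change of the reference price during one period. As in [2, Theorem 3], we assume

$$\mathbb E\left[\int_0^T e^{2k|Y_t|}dt\right]<\infty,\qquad \mathbb E\left[Y_T^2\int_0^T e^{2k|Y_t|}dt\right]<\infty. \tag{H}$$

The controls are the half-spread $\psi$ and the off-center factor $\theta$. Given the trajectory, the expected number of trades and the expected change of inventory are

$$\lambda=2Ae^{-k\psi}\int_0^T\cosh(k(\theta-Y_t))\,dt,\qquad \mu=2Ae^{-k\psi}\int_0^T\sinh(k(\theta-Y_t))\,dt. \tag{1}$$

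The conditional payoff and the function to maximize are

$$\Pi(\psi,\theta;Y)=\psi\lambda-(\theta-Y_T)\mu,\qquad \pi(\psi,\theta)=\mathbb E[\Pi(\psi,\theta;Y)]. \tag{2}$$

The algorithm is unconstrained, so we consider $\pi$ on all of $\mathbb R^2$. The constraint $\psi\ge0$ is discussed in Section 3.2.

### 2.2 Stochastic-gradient method

Let $Y^{(1)},Y^{(2)},\dots$ be independent copies of $Y$, and let $(\gamma_n)_{n\ge1}$ be deterministic steps with

$$\gamma_n\ge0,\qquad \sum_n\gamma_n=\infty,\qquad \sum_n\gamma_n^2<\infty. \tag{S}$$

With $\rho(\psi,\theta)=e^{-k(|\theta|-\psi)}$, the algorithm of [2, Theorem 3] is

$$\begin{aligned}
\psi_{n+1}&=\psi_n+\gamma_{n+1}\,\rho(\psi_n,\theta_n)\,\partial_\psi\Pi(\psi_n,\theta_n;Y^{(n+1)}),\\
\theta_{n+1}&=\theta_n+\gamma_{n+1}\,\rho(\psi_n,\theta_n)\,\partial_\theta\Pi(\psi_n,\theta_n;Y^{(n+1)}).
\end{aligned} \tag{3}$$

The starting point $(\psi_0,\theta_0)$ is a random vector independent of the sequence $(Y^{(n)})_{n\ge1}$. This is the standard convention for Robbins-Monro procedures, left implicit in [2]: the first quotes do not anticipate future prices. We write $\mathcal F_n=\sigma(\psi_0,\theta_0,Y^{(1)},\dots,Y^{(n)})$.

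## 3 Mark-to-market inventory valuation

### 3.1 Separating the bid and the ask

The sign $+$ refers to the ask and the sign $-$ to the bid. Set

$$\delta^\pm=\psi\pm\theta,\qquad L^\pm=A\int_0^Te^{\pm kY_t}dt>0,\qquad Z^\pm=\frac1k\pm Y_T.$$

The Cauchy-Schwarz inequality gives $(L^\pm)^2\le A^2T\int_0^Te^{2k|Y_t|}dt$. Hence, under (H),

$$L^\pm,\quad L^\pm Y_T\quad\text{and}\quad L^\pm Z^\pm\quad\text{are square integrable.} \tag{4}$$

Expanding (1) gives $\lambda=L^-e^{-k\delta^-}+L^+e^{-k\delta^+}$ and $\mu=L^-e^{-k\delta^-}-L^+e^{-k\delta^+}$. Therefore

$$\Pi=\sum_\pm L^\pm e^{-k\delta^\pm}(\delta^\pm\mp Y_T),\qquad \frac{\partial\Pi}{\partial\delta^\pm}=kL^\pm e^{-k\delta^\pm}(Z^\pm-\delta^\pm). \tag{5}$$

Thus $Z^\pm$ is the distance that a market-maker knowing the trajectory in advance would choose.

### 3.2 Existence and uniqueness of the solution

The optimal distance on each side is a weighted mean of the distance that is best in hindsight.

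**Theorem 1.** *Assume (H). The function $\pi$ has exactly one critical point $(\psi^*,\theta^*)$ in $\mathbb R^2$, and this point is its unique global maximizer. It is given by*

$$\psi^*\pm\theta^*=\delta_*^\pm:=\frac{\mathbb E[L^\pm Z^\pm]}{\mathbb E[L^\pm]}. \tag{6}$$

*Proof.* See Appendix A.1. □

**Remark.** Formula (6) gives

$$\psi^*=\frac1k+\frac{\operatorname{Cov}(Y_T,L^+)}{2\,\mathbb E[L^+]}-\frac{\operatorname{Cov}(Y_T,L^-)}{2\,\mathbb E[L^-]}.$$

The proof in [2] relies on a co-monotony inequality (Proposition 7 there), which in our notation reads $e^{-k\theta}\operatorname{Cov}(Y_T,L^+)\ge e^{k\theta}\operatorname{Cov}(Y_T,L^-)$ for all $\theta$. We do not assume it. When it holds, letting $\theta\to\pm\infty$ shows that $\operatorname{Cov}(Y_T,L^+)\ge0\ge\operatorname{Cov}(Y_T,L^-)$. Then $\psi^*\ge1/k$, so $(\psi^*,\theta^*)$ also solves the problem restricted to $\psi\ge0$.

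### 3.3 Stochastic gradient

Write $\delta_n^\pm=\psi_n\pm\theta_n$, and let $L_n^\pm,Z_n^\pm$ be the variables $L^\pm,Z^\pm$ computed from $Y^{(n)}$.

**Proposition 1.** *Algorithm (3) is equivalent to*

$$\delta_n^\pm=(1-\eta_n^\pm)\,\delta_{n-1}^\pm+\eta_n^\pm Z_n^\pm,\qquad \eta_n^\pm=2k\gamma_n\,w_{n-1}^\pm L_n^\pm, \tag{7}$$

*where the weights $w_n^\pm=e^{-k(|\theta_n|\pm\theta_n)}$ satisfy*

$$e^{-2k|\theta_n|}\le w_n^\pm\le1. \tag{8}$$

*Proof.* See Appendix A.2.1. □

We shall see that almost surely $\eta_n^\pm\le1$ for large $n$, so (7) is eventually a convex combination.

**Theorem 2.** *Assume (H) and (S), and let $(\psi_0,\theta_0)$ be independent of the i.i.d. sequence $(Y^{(n)})_{n\ge1}$. Then the iterates of (3) converge almost surely to $(\psi^*,\theta^*)$.*

*Proof.* See Appendix A.2.3. □

Theorems 1 and 2 together give [2, Theorem 3]. The hypothesis $\psi_0,\theta_0\in L^1(\mathbb P)$ made there is not needed for almost sure convergence. The next result shows that it yields convergence in mean. The result also covers the $L^p$ conclusion of the Robbins-Monro theorem quoted in [2].

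**Proposition 2.** *In the setting of Theorem 2, suppose that $\psi_0,\theta_0\in L^p(\mathbb P)$ for some $p\in(0,2]$. Then the convergence also holds in $L^p(\mathbb P)$.*

*Proof.* See Appendix A.3. □

**Remark.** The Robbins-Monro theorem requires the mean field to point towards the target [2, condition (48)]. In [2] this is inferred from the uniqueness of the maximum, which alone does not imply it. The condition is nevertheless true, since (5) and (6) give

$$\big\langle(\psi-\psi^*,\theta-\theta^*),\nabla\pi(\psi,\theta)\big\rangle=-k\sum_\pm\mathbb E[L^\pm]\,e^{-k\delta^\pm}(\delta^\pm-\delta_*^\pm)^2.$$

## 4 Example: the Brownian case

Let $Y_t=\sigma W_t$, where $W$ is a standard Brownian motion and $\sigma>0$, so that (H) holds. With $\alpha=k^2\sigma^2/2$ we have $\mathbb E[e^{\pm kY_t}]=e^{\alpha t}$ and $\mathbb E[Y_Te^{\pm kY_t}]=\pm k\sigma^2te^{\alpha t}$. By (6) the two optimal distances are equal. Hence $\theta^*=0$ and

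$$\psi^*=\frac1k+k\sigma^2\,\frac{\int_0^Tte^{\alpha t}dt}{\int_0^Te^{\alpha t}dt}=\frac1k\left(\frac{k^2\sigma^2T}{1-e^{-k^2\sigma^2T/2}}-1\right).$$

This recovers [2, Theorem 1].

## 5 Conclusion

In the bid and ask distances, the algorithm of [2] computes two running averages with random weights. Uniqueness of the optimum reduces to the sign of an affine function. Almost sure convergence needs no Lyapunov function and no moment estimate on the iterates, because the noise in each average depends on the quotes only through a factor bounded by one.

The reduction uses the exponential intensities and the mark-to-market valuation. An inventory penalty, as in [2, Section 5], generally couples the two sides of the payoff. That case lies outside [2, Theorem 3] and is not treated here.

## A Proof of the main results

Beyond basic integration theory, we use one textbook fact [9, §12.1 and §14.11].

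**(M)** *If $(\xi_n)$ are martingale differences with $\sum_n\mathbb E[\xi_n^2]<\infty$, then $\sum_n\xi_n$ converges almost surely, and $\mathbb E\big[\sup_n|\xi_1+\dots+\xi_n|^2\big]\le4\sum_n\mathbb E[\xi_n^2]$.*

The inequality, which is Doob's, is needed only for Proposition 2.

### A.1 Existence and uniqueness

**Proof of Theorem 1.** By (4) and (5), $\pi=f_+(\delta^+)+f_-(\delta^-)$, where

$$f_\pm(\delta)=e^{-k\delta}\big(\delta\,\mathbb E[L^\pm]\mp\mathbb E[L^\pm Y_T]\big),\qquad f_\pm'(\delta)=k\,\mathbb E[L^\pm]\,e^{-k\delta}(\delta_*^\pm-\delta).$$

The derivative $f'_\pm$ is positive to the left of $\delta_*^\pm$ and negative to its right. So $\delta_*^\pm$ is the only critical point and the only maximizer of $f_\pm$. The theorem follows because $(\psi,\theta)\mapsto(\delta^+,\delta^-)$ is a linear bijection. □

### A.2 Convergence of the stochastic algorithm

#### A.2.1 The algorithm as a pair of averages

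**Proof of Proposition 1.** The chain rule gives $\partial_\psi\pm\partial_\theta=2\,\partial/\partial\delta^\pm$, and we have $\rho(\psi,\theta)e^{-k\delta^\pm}=e^{-k(|\theta|\pm\theta)}$. Adding and subtracting the two lines of (3), and using (5), we get

$$\delta_n^\pm=\delta_{n-1}^\pm+2k\gamma_nw_{n-1}^\pm L_n^\pm\,(Z_n^\pm-\delta_{n-1}^\pm),$$

which is (7). The bounds (8) follow from $0\le|\theta|\pm\theta\le2|\theta|$. □

#### A.2.2 A deterministic inequality

**Lemma 1.** *Let real sequences satisfy $x_n=(1-\eta_n)x_{n-1}+\varepsilon_n$ and $0\le\eta_n\le1$ for all $n>m$. Put $s_n=\sum_{j=m+1}^n\varepsilon_j$ and $r_m=\sup_{n\ge m}|s_n|$. Then*

$$|x_n|\le|x_m|\prod_{j=m+1}^n(1-\eta_j)+2r_m\qquad(n\ge m). \tag{9}$$

*Proof.* We have $s_m=0$ and $x_n-s_n=(1-\eta_n)(x_{n-1}-s_{n-1})-\eta_ns_{n-1}$. By induction, $|x_n-s_n|\le|x_m|\prod_{j=m+1}^n(1-\eta_j)+r_m$. Adding $|s_n|\le r_m$ gives (9). □

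#### A.2.3 Almost sure convergence

**Proof of Theorem 2.** By (7), the errors $x_n^\pm=\delta_n^\pm-\delta_*^\pm$ satisfy

$$x_n^\pm=(1-\eta_n^\pm)x_{n-1}^\pm+\varepsilon_n^\pm,\qquad \varepsilon_n^\pm=2k\gamma_nw_{n-1}^\pm\,L_n^\pm(Z_n^\pm-\delta_*^\pm). \tag{10}$$

*The noise series converge.* By (4) and (6), the variables $L_n^\pm(Z_n^\pm-\delta_*^\pm)$ and $L_n^\pm-\mathbb E[L^\pm]$ are centered, with finite variances that do not depend on $n$. They are independent of $\mathcal F_{n-1}$, while $w_{n-1}^\pm$ is $\mathcal F_{n-1}$-measurable and lies in $(0,1]$. So the terms of the series

$$\sum_n\varepsilon_n^\pm\qquad\text{and}\qquad\sum_n\gamma_n\big(L_n^\pm-\mathbb E[L^\pm]\big)$$

are martingale differences with second moments $O(\gamma_n^2)$. By (M), these series converge almost surely.

Fix an outcome for which they converge, for both signs. The first series shows that the numbers $r_m^\pm$ of Lemma 1 are finite and tend to $0$. Since $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\mathbb E[L^\pm]>0$, the second shows that

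$$\gamma_nL_n^\pm\to0\qquad\text{and}\qquad\sum_n\gamma_nL_n^\pm=\infty. \tag{11}$$

*The quotes are bounded.* We have $0\le\eta_n^\pm\le2k\gamma_nL_n^\pm\to0$. Hence (9) holds for both signs and all large $m$. In particular both sequences $(x_n^\pm)$ are bounded, so $M=\sup_n|\theta_n|$ is finite.

*The quotes converge.* By (8), $\eta_n^\pm\ge2ke^{-2kM}\gamma_nL_n^\pm$, so $\sum_n\eta_n^\pm=\infty$ by (11). As $1-\eta\le e^{-\eta}$, the product in (9) tends to $0$. Thus $\limsup_n|x_n^\pm|\le2r_m^\pm$ for all large $m$. Letting $m\to\infty$ gives $x_n^\pm\to0$, that is, $(\psi_n,\theta_n)\to(\psi^*,\theta^*)$. □

### A.3 Convergence in $L^p$

**Proof of Proposition 2.** Fix a sign and omit it. By Theorem 2 and dominated convergence, it suffices to show that $\mathbb E[\sup_n|x_n|^p]<\infty$.

Suppose first that the starting point is deterministic. Below, $C$ denotes constants that depend neither on this point nor on $n$. Rewrite (10) as

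$$x_n=(1-\bar\eta_n)x_{n-1}+\bar\varepsilon_n,$$

where

$$\bar\eta_n=2k\gamma_nw_{n-1}\mathbb E[L],\qquad \bar\varepsilon_n=\varepsilon_n-2k\gamma_nw_{n-1}(L_n-\mathbb E[L])\,x_{n-1}.$$

Put $u_n=1+\mathbb E[x_n^2]$. If $u_{n-1}$ is finite, then independence and (4) give

$$\mathbb E[\bar\varepsilon_n\mid\mathcal F_{n-1}]=0,\qquad \mathbb E[\bar\varepsilon_n^{\,2}]\le C\gamma_n^2u_{n-1}.$$

Moreover $\bar\eta_n$ is $\mathcal F_{n-1}$-measurable and $(1-\bar\eta_n)^2\le1+\bar\eta_n^2\le1+C\gamma_n^2$. It follows that $u_n\le(1+C\gamma_n^2)u_{n-1}$. By induction and (S),

$$\sup_nu_n\le Cu_0,\qquad \sum_n\mathbb E[\bar\varepsilon_n^{\,2}]\le Cu_0.$$

Choose a deterministic $m$ such that $2k\gamma_n\mathbb E[L]\le1$ for all $n>m$. Lemma 1, applied to $\bar\eta_n$ and $\bar\varepsilon_n$, gives

$$\sup_n|x_n|\le\sum_{j=0}^m|x_j|+2\sup_{n>m}|\bar\varepsilon_{m+1}+\dots+\bar\varepsilon_n|.$$

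The inequality in (M) now yields $\mathbb E[\sup_nx_n^2]\le C(1+x_0^2)$.

For a random starting point independent of the trajectories, the same bound holds conditionally on $\mathcal F_0$. Since $p\le2$, the conditional Jensen inequality gives

$$\mathbb E\Big[\sup_n|x_n|^p\Big]\le C^{p/2}\,\mathbb E\big[(1+x_0^2)^{p/2}\big]<\infty.\qquad\square$$
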